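\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{Sensing Plans that Collect a Constant Fraction\\ of the Optimal Value of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\maketitle

\begin{abstract}
In the selection problem, one of several items of unknown value is chosen after at most $m$ noisy measurements. Tolpin and Shimony showed that their blinkered scheme collects the optimal value of information (VOI) up to a factor equal to the number of items, provided that measurements are mutually submodular. For independent normal items, we replace this factor by an absolute constant and remove the submodularity assumption. Means, prior variances and noise variances are arbitrary, the benchmark is the optimal adaptive policy, and the budget is not enlarged. The new scheme looks ahead along two items at a time, the initially best item and one challenger. Its running time is polynomial in the number of items, the budget, and the magnitudes of the parameters.
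\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A decision maker who must choose one of several items can often measure them first. The value of information of a measurement policy is the amount by which it improves, in expectation, on choosing the item that looks best at the outset. An optimal policy depends on the beliefs about all items jointly, so practical schemes restrict their lookahead.

The blinkered scheme of Tolpin and Shimony \cite{TS} looks ahead along one item at a time. Their main bound \cite[Theorem 2]{TS} concerns free measurements under a finite budget. It states that, under mutual submodularity, the scheme is within a factor of the number of items of the optimal VOI. Constant factors are known for the \emph{total} expected utility \cite{GM,Ma,Guha}, but these do not bound the VOI, which may be a tiny part of the total. A constant factor for the VOI follows from \cite{Ma} when the initially best item is never measured.

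Two difficulties arise when that item can be measured. First, measurements become complementary: the choice may change only if the best item moves down and another moves up. Second, the VOI can be exponentially sensitive to the budget, so a policy that needs twice as many measurements gives no guarantee at the original budget.

We overcome both difficulties for independent normal items whose utility is their value. Our scheme collects a constant fraction of the optimal VOI with the same budget (Theorem~\ref{thm:main}). The constant does not depend on the number of items, the budget, or any parameter of the beliefs.

The idea is to treat each size $x$ of the final gain separately. If a measurement adds variance about $\gamma$ to the difference between two items, then about $x^2/\gamma$ measurements can be spared without much harm to gains of size $x$. We show that an optimal policy also has little use for more than this many measurements of the items it finally rejects. Problems with a given number of spare measurements are solved by pricing, and their solutions can be run together with little interference.

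Section~\ref{sec:bg} defines the problem and shows that the blinkered scheme has no guarantee in this model. Section~\ref{sec:scheme} presents the new scheme, and Section~\ref{sec:bounds} proves the bound. We close with related work and open questions.

\section{BACKGROUND}\label{sec:bg}

\subsection{The Optimization Problem}

We are given
\begin{itemize}
\item items $0,1,\dots,n$ with independent values distributed as $N(\mu_k,\sigma_k^2)$, where $\sigma_k>0$ and $\mu_0=\max_k\mu_k$;
\item for each item, measurements with independent $N(0,\nu_k^2)$ errors, where $\nu_k>0$;
\item a budget of $m$ free measurements.
\end{itemize}
We assume $m\ge2$, since the myopic choice is optimal for $m=1$. Item $0$ is the \emph{incumbent}, and the other items are \emph{challengers}. Let $X_k$ be the posterior mean of item $k$, and call $g_i=X_i-X_0$ the \emph{gap} of challenger $i$. Since $\E X_0=\mu_0$ when a policy stops, its VOI is
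\[
V=\E\max_k X_k-\mu_0=\E\max(0,g_1,\dots,g_n).
\]
The optimal VOI over all adaptive policies is $V_o$.

The $t$-th measurement of item $k$ moves $X_k$ by a centered normal \emph{step} of variance
\[
d_k(t)=\frac{\nu_k^2}{(\tau_k+t-1)(\tau_k+t)},\qquad \tau_k=\nu_k^2/\sigma_k^2 .
\]
All steps are independent, and $d_k$ is decreasing. We reverse the sign of the incumbent's steps, so that a positive step always increases the gap. Their sum is $Z=\mu_0-X_0$, and we write $s(t)=d_0(1)+\dots+d_0(t)$.

Put $u_0=\lceil m/4\rceil$. Put $t_1=1$ if $m<16$, and $t_1=\min(\lceil\tau_0\rceil,\lfloor m/8\rfloor)$ otherwise. The formula for $d_k$ gives
\begin{gather}
d_k(t)\le16\,d_k(m)\quad\text{for }u_0<t\le m,\label{eq:late}\\
d_0(t)\ge d_0(1)/4\quad\text{for }t\le t_1,\qquad s(m)\le16\,s(t_1).\label{eq:early}
\end{gather}
The last inequality uses the concavity of $s$ and $s(\lceil\tau_0\rceil)\ge\sigma_0^2/2$.

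Let $\bar\Phi$ be the standard normal tail. Suppose that a gap is now $g$, and that adaptively chosen measurements add variance at most $S$ to it. Then
\begin{equation}\label{eq:reflect}
\Pb(\text{final gap}\ge x)\le2\bar\Phi\bigl((x-g)/\sqrt S\bigr).
\end{equation}
To see this, append a fictitious step that brings the added variance to exactly $S$. The total change is then $N(0,S)$, and the last step is nonnegative with probability at least $1/2$.

\subsection{Pathological Example}

With free measurements, the blinkered scheme measures an item on which the whole remaining budget would have the greatest VOI. Take $m=2$, unit noise variances, and three items with means $0,-D,-3.5D$ and prior variances $1,1,9$. As $D\to\infty$, adding variance $S$ to a gap that starts at $-\Delta$ is worth $\exp(-(1+o(1))\Delta^2/2S)$.

Two measurements of item $0$, or two of item $1$, are worth $e^{-(0.75+o(1))D^2}$. Two measurements of item $2$ add variance $162/19$ and are worth more. So the scheme starts with item $2$. After that, gap $1$ can receive total variance at most $1/2$, and gap $2$ at most $8.6$. By \eqref{eq:reflect}, the scheme collects at most $e^{-(0.71+o(1))D^2}$. Measuring items $0$ and $1$ once each collects $e^{-(0.5+o(1))D^2}$.

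The ratio is thus unbounded even for three items. With budget $1$, the optimal VOI is at most $e^{-(0.75+o(1))D^2}$, so halving the budget also loses an unbounded factor.

\section{PAIRWISE SENSING PLANS}\label{sec:scheme}

Fix $R=20$ and $\varepsilon=(64R)^{-2}$. Let $K$ be a sufficiently large integer, and let $\Lambda$ be a power of $4$ that is sufficiently large in terms of $K$. Both are absolute constants. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Probes and Tasks}

The \emph{position} is the number of measurements made of the incumbent. Let $\omega$ be the sequence of all $m$ steps of the incumbent.

\begin{dfn}
A \emph{probe} for challenger $i$ is a randomized rule that sees only the steps of items $0$ and $i$. At each position $0,\dots,m$ it adaptively measures item $i$ zero or more times, at most $m$ times in total. It then either \emph{claims} and ends, or \emph{passes} to the next position.

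A \emph{task} consists of a scale $W\in\{1,\dots,m\}$ and a nonnegative reward for each claim, which depends on the steps seen by the probe. A \emph{plan} consists of one probe per challenger, with independent randomizations. Its \emph{value} is its expected total reward. Its \emph{load} is the largest value, over $\omega$, of
\[
\E\left[\frac{\text{number of challenger measurements}}{W}+\text{number of claims}\;\middle|\;\omega\right].
\]
The supremum of the values of plans with load at most $1$ is denoted by $\val$.
\end{dfn}

Given $\omega$, probes of different challengers are independent. Keeping each probe with probability $\alpha$, which we call \emph{thinning}, multiplies both value and load by $\alpha$.

A task is \emph{finite} if each item is described by a finite Markov chain whose state includes its number of measurements, and the reward $r_i(y,z)$ depends only on the states $y$ and $z$ of items $0$ and $i$.

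\begin{lem}\label{lem:price}
For a finite task and $\eta>0$, one can compute a number $\lambda_0\ge\val/2$, and a plan with load at most $4$ and value at least $(\lambda_0-\eta)/4$. The time is polynomial in the size of the task and $\log(1/\eta)$.
\end{lem}

\begin{proof}
We define a price $\lambda(y)$ per unit of load, and values $H_i(y,z)$, backwards in the position. Primes denote next states, and $o_i$ is the initial state of item $i$. Put $\bar\lambda(y)=\E\lambda(y')$ and $\bar H_i(y,z)=\E H_i(y',z)$. At position $m$ these are $\eta$ and $0$. For a price $\pi$, let
\[
f_i(y,z;\pi)=\max\bigl\{r_i(y,z)-\pi,\ \ \bar H_i(y,z),\ \ -\pi/W+\E f_i(y,z';\pi)\bigr\},
\]
omitting the last option after $m$ measurements of item $i$. Set $\lambda(y)=2^k\bar\lambda(y)$, where $k\ge0$ is the least integer for which
\begin{equation}\label{eq:price}
\sum_i f_i\bigl(y,o_i;\lambda(y)/2\bigr)\le\lambda(y).
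\end{equation}
Set $H_i(y,z)=f_i(y,z;\lambda(y))$. The price $\lambda_t$ at position $t$ is a positive supermartingale.

\emph{Upper bound.} For any plan, let $\ell_t$ be the expected load incurred at position $t$, given the first $t$ steps of $\omega$. If $\sum_t\ell_t\le1$, the supermartingale property gives $\E\sum_t\lambda_t\ell_t\le\lambda_0$. The value of the plan minus $\E\sum_t\lambda_t\ell_t$ is at most the sum of the initial values $H_i$, which is at most $\lambda_0$ by \eqref{eq:price}. Hence $\val\le2\lambda_0$.

\emph{The plan.} Let $\rho$ be the first position with $k>0$. Below, terms indexed by a position that does not exist are zero. The price is a martingale until $\rho$, so $\E\lambda_\rho\ge\lambda_0-\eta$. All probes pass before $\rho$.

At $\rho$, the minimality of $k$ gives $\sum_if_i(y,o_i;\lambda_\rho/4)>\lambda_\rho/2$. Let $\ell$ be the total expected load of the rules that attain these values. Each probe follows its rule with probability $\min(1,1/\ell)$, and passes otherwise. After $\rho$, the probes follow the rules that attain $H_i$.

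Given the first $t$ steps of $\omega$, let $R_t$ be the expected reward claimed at position $t$. Let $\Gamma_t$ be $R_t$ plus the expected sum of $\bar H_i$ over the probes that pass at $t$. Then $\ell_\rho\le1$ and $\Gamma_\rho\ge\lambda_\rho/4$. For $t>\rho$,
\[
\E[\Gamma_t-\lambda_t\ell_t\mid\text{first $t-1$ steps}]=\Gamma_{t-1}-R_{t-1}.
\]
Put $L_t=\ell_0+\dots+\ell_t$, which can be computed online, and let $\sigma$ be the first position with $L_\sigma>4$. The plan quits before acting at $\sigma$, so its load is at most $4$. Summing the last identity shows that its value is
\begin{equation}\label{eq:planvalue}
\E\Gamma_\rho+\E\sum_{\rho<t\le\sigma}\lambda_t\ell_t-\E\Gamma_\sigma .
\end{equation}
By the supermartingale property, the middle term is at least $\E[\lambda_\sigma(L_\sigma-1)]$.

A fresh probe at position $\sigma$ can replay at once everything that our probe would do through position $\sigma$, passing in place of any earlier claim. Therefore \eqref{eq:price} gives $\Gamma_\sigma-\lambda_\sigma L_\sigma/2\le\lambda_\sigma$. Since $L_\sigma-1\ge1+L_\sigma/2$, the value \eqref{eq:planvalue} is at least $\E\Gamma_\rho\ge(\lambda_0-\eta)/4$.
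\end{proof}

The \emph{solution} of a task is this plan, thinned to load at most $\varepsilon/8$. It comes with a computed lower bound on its value, which we call its \emph{certified value}. For now we treat the tasks below as finite and ignore $\eta$, so that the certified value is at least $c\val$. Section~\ref{sec:time} justifies this.

We normalize the solutions as follows. A probe postpones its measurements until the first position at which its task can pay. It quits once its task can no longer pay, and it never claims a zero reward. These changes neither increase the load nor decrease the value.

To \emph{run} a family of tasks, let all probes of their solutions act at the current position, then measure the incumbent, and repeat. Probes of the same challenger read the same sequence of outcomes, and each outcome is paid for once. The run stops at the first claim, or when a requested measurement would exceed the budget. The \emph{score} of the family is half the sum of the certified values.

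\subsection{Sweeps and Ladders}

We use two kinds of families. A claim is described by its position $t$ and by the number $u$ of measurements its probe has made. For a scale $W$, write $w=\lfloor\varepsilon W\rfloor$.

\paragraph{Sweeps.} A sweep aims at a single gain $x$, a power of $2$. Let $\gamma_i=\max(d_0(m),d_i(m))$. The scale of challenger $i$ is the least power of $4$ that is at least $\max(1,x^2/\gamma_i)$, or $m$ if that is smaller. The challengers of scale $W$ form a \emph{row}. The \emph{basic task} of the row has scale $W$, and pays $x/2$ for a claim by a member $i$ with
\begin{equation}\label{eq:basic}
g_i\ge x/2,\qquad t+u\le m-w .
\end{equation}
Call the row \emph{ordinary} if $\Lambda<W<m/\Lambda$ and $x^2/W>\Lambda d_0(m)$. Let $N(y)$ be the number of $t\le m$ with $d_0(t)>y$, and put
\[
t_W^-=N(Kx^2/W)+w,\qquad t_W^+=N\bigl(x^2/(K^2W)\bigr)+KW .
\]
The \emph{restricted task} of an ordinary row requires, besides \eqref{eq:basic}, that $u\ge m/2$ and $t_W^-\le t\le t_W^+$.

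A \emph{sweep} is either the basic task of one row, or the restricted tasks of all ordinary rows with $\log_4W$ in one residue class modulo $\log_4\Lambda$.

\paragraph{Ladders.} A ladder aims at many gains, using one group of similar challengers. Let $\gamma\ge d_0(1)/256$ be an integer power of $4$, and let \emph{group} $\gamma$ be $\{i:\gamma\le d_i(m)<4\gamma\}$. A \emph{ladder} has one task for each power $W$ of $4$ in $(\Lambda,m/\Lambda)$ with $\log_4W$ in one residue class modulo $\log_4\Lambda$.

A \emph{window} is a block of consecutive steps of an item. We write $b^2$ for its total variance and $D$ for the sum of those of its steps that have been taken. A completed window is \emph{high} if $D\ge2Rb$, and \emph{low} otherwise. The two \emph{$W$-windows} of a probe are steps $1,\dots,w$ of the incumbent and steps $u_0+1,\dots,u_0+w$ of its challenger.

Put $x_W=\sqrt{\gamma W}$. The task of scale $W$ pays $x_W/2$ for a claim by a member of the group if
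\begin{itemize}
\item \eqref{eq:basic} holds with $x=x_W$, and $t\ge w$ and $u\ge m/2$;
\item both $W$-windows are low;
\item for every larger scale $W'$ of the ladder, each completed $W'$-window is high.
\end{itemize}

\begin{lem}\label{lem:score}
Running a sweep or a ladder achieves $\E\max(0,g_1,\dots,g_n)$ at least equal to its score.
\end{lem}

\begin{proof}
Fix a probe for challenger $i$ in a task of scale $W$. Condition on $\omega$, on the steps of item $i$, and on the randomization of its probes, and suppose that the probe claims at $(t,u)$.

The scales up to $W$ sum to at most $2W$. By Markov's inequality, with probability at least $1-1/4-\varepsilon/8\ge1/2$, both of the following hold. The probes of other challengers, in tasks of scale at most $W$, make fewer than $\varepsilon W$ measurements in total. Those in the same task make no claim. We show that the run then stops at our claim, which proves the lemma because the reward is at most the gap.

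For a basic task this follows from \eqref{eq:basic}. In the other cases every claim needs $m/2$ measurements, so no other challenger claims in a task of scale at most $W$. It remains to consider larger scales, and other probes of challenger $i$.

In a sweep each challenger belongs to one row. If $W'\ge\Lambda W$, then $t_{W'}^->t_W^+\ge t$, so larger scales have not started.

In a ladder, the incumbent's window for each larger scale is incomplete or high, so the probes of that scale have made no measurement. The $W$-window of item $i$ is low. Hence its probes of smaller scales quit within $u_0+w<m/2\le u$ measurements, without claiming. In both cases at most $t+u+w\le m$ measurements are made.
\end{proof}

\subsection{The Scheme}

We use the following result of Ma \cite[Section 2.4 and Theorem 2.6]{Ma}. Suppose that independent finite Markov chains have nonnegative rewards on their states. A policy makes at most $m$ transitions and then collects the current reward of one chain. There is a polynomial-time randomized policy that achieves at least $1/12$ of the optimal expected reward.

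The scheme chooses one of five options uniformly at random.
\begin{description}
\item[1.] Never measure the incumbent, and run Ma's policy on the challengers with rewards $(X_i-\mu_0)^+$.
\item[2--4.] For $t=0$, $1$ and $t_1$ respectively, measure the incumbent $t$ times. Then run the sweep with the highest score for the updated beliefs and budget $m-t$. Item $0$ remains the incumbent.
\item[5.] Run the ladder with the highest score, if there is one.
\end{description}
In each case it finally selects an item with the greatest posterior mean.

\section{THEORETICAL BOUNDS}\label{sec:bounds}

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For any independent normal items, any normal measurement errors and any budget $m$, the scheme makes at most $m$ measurements and collects value of information at least $c\,V_o$. If all $|\mu_k|$, $\sigma_k^{\pm1}$ and $\nu_k^{\pm1}$ are at most $M$, it runs in time polynomial in $n$, $m$ and $M$.
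\end{thm}

Let $A$ be the largest VOI of the five options. The scheme collects at least $A/5$, so we must show that $V_o\le CA$. Sections~\ref{sec:modify} and~\ref{sec:sweep} do not use $\mu_0=\max_k\mu_k$ and hold for all $m\ge1$, so they also apply to updated beliefs.

\subsection{Modifying a Policy}\label{sec:modify}

In the analysis, a policy ends by naming a challenger, the \emph{winner}, whose gap is $g$. It makes $T$ measurements of the incumbent, $U$ of the winner and $J$ of other challengers. This leaves $F=m-T-U-J$ \emph{spare} measurements.

For a set $I$ of challengers, let $p_I(x)$ be the supremum of $\Pb(g\ge x)$ over policies that use no challenger outside $I$. We omit $I$ when it contains all challengers. A policy can \emph{simulate} an item by drawing its steps privately, at no cost to the budget. Hence $p_I\le p_{I\cup I'}\le p_I+p_{I'}$.

This subsection also applies to a \emph{capped} version, in which all policies must have $T\le m/8$ and $\gamma_i$ is redefined as $d_i(m)$. Two facts hold in both versions:
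\begin{itemize}
\item each spare measurement can add variance at least $\gamma_i$ to gap $i$;
\item each available step of item $0$ or $i$ numbered above $u_0$ has variance at most $16\gamma_i$, by \eqref{eq:late}.
\end{itemize}

A window of a policy is either a fixed block of steps of the incumbent, or a block of steps following step $u\ge1$ of the first challenger to receive $u$ measurements. Events about a window of the second kind are always intersected with $\{J<u\}$. The window, if entered, then belongs to the winner.

A policy can \emph{skip} a window of length $l$. It draws the steps of the window privately. It obtains each later step $j$ of that item from the real step $j-l$, whose variance is at least as large, by splitting the real step into two independent centered normal parts and withholding one. The simulated run has the original law, and the measurements in the window are saved. The real final gap is $g-D+G$, where $G$ is centered normal given the simulated run.

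\begin{lem}\label{lem:modify}
For any policy that uses only $I$, and any $a,r>0$, the following hold.
\begin{enumerate}
\item[(a)] $\Pb(g\ge0,\text{ the spare measurements can add variance }\ge a^2\text{ to }g)\le7p_I(a)$.
\item[(b)] If a window always has $b\le\beta$, then $\Pb(g\ge y,\ D\ge rb)\le e^{1/2-r}p_I(y-\beta)$.
\item[(c)] If a window has length $l$, and $l\gamma_i\ge a^2$ for all $i\in I$, then
\[
\Pb(g\ge0,\text{ the window is completed},\ D\le rb)\le C_r\,p_I(a),
\]
where $C_r$ depends only on $r$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Make the spare measurements. The gap reaches $a$ with conditional probability at least $\bar\Phi(1)>1/7$.

(b) Before showing the policy a step of the window that has variance $d$, add $d/b$ to it. Let $v\le b^2$ be the variance of the steps taken in the window. The law of the simulated run has density $\exp(D/b-v/2b^2)$ with respect to the original law. On the event, this density is at least $e^{r-1/2}$, and the real gap is $g-v/b\ge y-\beta$.

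(c) The value of $b$ is known when the window starts. If $b\ge a$, subtract $d/b$ from each step instead. On the event, the density is at least $e^{-r-1/2}$ and the real gap is $g+b\ge a$. If $b<a$, skip the window and use the $l$ saved measurements at the end. On the event, the real gap is at least $-ra$ plus a centered normal variable of variance at least $a^2$. It reaches $a$ with conditional probability at least $\bar\Phi(r+1)$.
\end{proof}

\begin{dfn}
The pair $(I,x)$ is \emph{regular} if $p_I(a)\le60\sqrt{x/a}\;p_I(x)$ for all $a\ge x/4$. A scale $W$ \emph{fits} $(I,x)$ if, for all $i\in I$,
\[
(\gamma_iW\ge x^2\ \text{ or }\ W=m)\quad\text{and}\quad(\gamma_iW\le4x^2\ \text{ or }\ W=1).
\]
An event is \emph{negligible} if its probability is at most $10^{-5}p_I(x)$.
\end{dfn}

A sufficient condition for regularity is $p_I^*(x)\le60p_I(x)$, where
\[
p_I^*(x)=\sum_{k\ge-2}2^{(k+1)/2}p_I(2^kx).
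\]
For a regular pair and large $K$, Lemma~\ref{lem:modify} shows that the following events are negligible under every policy.
\begin{description}
\item[(N1)] $g\ge0$, and the spare measurements can add variance at least $\varepsilon Kx^2/2$.
\item[(N2)] $g\ge x/2$, and $D\ge Rb$ for a given window with $b\le x/4$.
\item[(N3)] $g\ge0$, and some window in a given sequence is completed with $D\le3Rb$. Here the lengths $l_0,l_1,\dots$ satisfy $l_j\gamma_i\ge2^jKx^2$ for all $i\in I$.
\end{description}
Indeed, their probabilities divided by $p_I(x)$ are at most $420(\varepsilon K/2)^{-1/4}$, $120e^{1/2-R}$ and $60C_{3R}\sum_j(2^jK)^{-1/4}$ respectively.

The next lemma creates spare measurements at the cost of a constant factor.

\begin{lem}\label{lem:slack}
If $(I,x)$ is regular and $W$ fits it, then some policy satisfies
\[
\Pb(g\ge x/2,\ F\ge15J,\ F\ge4w)\ge p_I(x)/500 .
\]
\end{lem}

\begin{proof}
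Start from a policy with $\Pb(g\ge x)\ge p_I(x)/2$. Keep each challenger independently with probability $1/64$, and simulate the others. The simulated run is independent of this choice. Given the run, the winner is kept with probability $1/64$. Independently, with probability at least $3/4$, at most $J/16$ of the measurements of other challengers are real. The new policy therefore has
\begin{equation}\label{eq:thin}
g\ge x,\qquad F\ge15J,\qquad\text{and hence } J\le m/16,
\end{equation}
with probability at least $p_I(x)/200$.

If $w=0$ we are done. Otherwise $W>1$. Consider steps $u_0+1,\dots,u_0+4w$ of the incumbent and of the first challenger to receive $u_0$ measurements. In the capped version the first window is never entered and is ignored. Each window has $b^2\le64w\max_{i\in I}\gamma_i\le256\varepsilon x^2$, so $Rb\le x/4$. Apart from two events of type (N2), each contributes less than $x/4$ to $g$.

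Skip both windows. The real gap is then at least $x/2$ with conditional probability at least $1/2$, and $F\ge15J$ still holds. If either window was completed, we have saved $4w$ measurements. Otherwise $T,U\le m/4+4w$, so $F\ge7m/16-8w\ge4w$.
\end{proof}

We next turn a policy into a plan. The difficulty is that the winner may receive far more than $W$ measurements.

\begin{lem}\label{lem:plan}
Let $(I,x)$ be regular and let $W$ fit it. Suppose that, under some policy, an event $E\subseteq\{g\ge0,\ J\le F\}$ has probability at least $p_I(x)/2000$. If a task of scale $W$ pays $x/2$ for claiming the winner at the end of every run in $E$, then $\val\ge c\,x\,p_I(x)$.
\end{lem}

\begin{proof}
We first truncate the policy so that, for every $\omega$, it makes at most $4KW$ challenger measurements in expectation. If $W=m$, nothing is needed.

Otherwise $\gamma_iW\ge x^2$. Call the first challenger to receive $KW$ measurements the \emph{leader}. For $j\ge0$, let its $j$-th window consist of steps $2^jKW+1,\dots,2^{j+1}KW$. Abort the policy as soon as
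\begin{itemize}
\item the challengers other than a most measured one have together received $KW$ measurements, or
\item the leader completes one of these windows with $D\le3Rb$.
\end{itemize}
By (N1), we may assume $J\le F<KW$ on $E$, and then the first rule does not apply. By (N3), the second rule applies on a negligible part of what remains. So $E$ survives with probability at least $p_I(x)/4000$.

Only the leader can exceed $KW$ measurements. Its later steps are independent of $\omega$ and of the past, so it enters window $j$ with conditional probability at most $4^{-j}$. Given $\omega$, the most measured challenger thus receives at most $KW(1+\sum_j2^j4^{-j})=3KW$ measurements in expectation. The others receive at most $KW$.

The probe for $i\in I$ runs the truncated policy and simulates all other challengers. It passes whenever the policy measures the incumbent. It claims if the run ends in $E$ with winner $i$. Given $\omega$, each probe has the same law as the corresponding part of the truncated policy. The plan therefore has load at most $4K+1$ and value at least $x\,p_I(x)/8000$. Thinning finishes the proof.
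\end{proof}

\subsection{A Single Gain}\label{sec:sweep}

\begin{prop}\label{prop:sweep}
The highest score of a sweep is at least $c\sup_{a>0}a\,p(a)$.
\end{prop}

\begin{proof}
For a power $x$ of $2$, let $Q(x)$ be the sum of $p_I(x)$ over the rows $I$ for $x$. Then $p(x)\le Q(x)\le n$, and $Q$ has a Gaussian tail by \eqref{eq:reflect}. Choose $x$ to maximize $xQ(x)$. It suffices to find a sweep with score at least $c\,xQ(x)$.

Each row for $2^kx$ meets at most $|k|+1$ rows for $x$. Summing over the rows $I$ for $x$ gives
\[
\sum_Ip_I(2^kx)\le(|k|+1)Q(2^kx)\le(|k|+1)2^{-k}Q(x).
\]
Hence $\sum_Ip_I^*(x)\le30Q(x)$, and the regular rows account for at least half of $Q(x)$.

The scale $W$ of a row fits it. By Lemmas~\ref{lem:slack} and~\ref{lem:plan}, the basic task of a regular row has $\val\ge c\,x\,p_I(x)$. Every row with $W>1$ satisfies $4x^2/W\ge d_0(m)$, so only a bounded number of rows are not ordinary. The number of residue classes is also bounded. It therefore remains to prove $\val\ge c\,x\,p_I(x)$ for the restricted task of a regular ordinary row.

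Put $\gamma=x^2/W$, and take the policy and event of Lemma~\ref{lem:slack}. If $T+w\le N(K\gamma)$, the next $w$ steps of the incumbent add variance at least $wK\gamma\ge\varepsilon Kx^2/2$. This is negligible by (N1). Otherwise, at most $2w$ further measurements of the incumbent ensure $T\ge t_W^-$. Make them. With conditional probability at least $1/2$ the gap does not decrease. We still have $F\ge2w$ and $F\ge7J$.

Now consider the $KW$ steps of the incumbent that follow step $N(\gamma/K^2)$. This window has $b^2\le x^2/K$. If it is completed, then (N2) or (N3) occurs. So we may assume $T<t_W^+$. By (N1), we may also assume $F<KW$.

Since the row is ordinary, $\gamma/K^2\ge16d_0(m)$, and \eqref{eq:late} gives $N(\gamma/K^2)\le u_0$. Thus $U\ge m-u_0-3KW\ge m/2$. All conditions of the restricted task hold with probability at least $p_I(x)/2000$, and Lemma~\ref{lem:plan} applies.
\end{proof}

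Once the incumbent has been measured, its posterior mean indicates which gain to aim at. Let $p^{(t)}(x)$ be the supremum of $\Pb(g\ge x,\ T\ge t)$ over all policies.

\begin{prop}\label{prop:first}
For $t\in\{1,t_1\}$, we have $\int_0^{\sqrt{s(t)}}p^{(t)}(x)\,dx\le CA$.
\end{prop}

\begin{proof}
Rescale so that $s(t)=1$. In this proof, $Z$ is the sum of the first $t$ steps of the incumbent. Let $q(y)$ be the supremum of $\Pb(g-Z\ge y)$ over ways of using the remaining $m-t$ measurements. This function is nonincreasing and does not depend on $Z$.

On runs with $T\ge t$, those $t$ measurements could have been made first. Hence $p^{(t)}(x)\le\E q(x-Z)$. Put $\chi=1/(1+Z^+)$. Proposition~\ref{prop:sweep}, applied to the updated beliefs, and Lemma~\ref{lem:score} give $A\ge c\,\E[\chi\,q(\chi-Z)]$.

The function $q$ is a mixture of indicators of left half-lines. So it suffices to show, for all $z\in[-\infty,\infty)$, that
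\[
\E\min\bigl((Z-z)^+,1\bigr)\le C\,\E[\chi;\ Z-z>\chi].
\]
Let $z\ge0$, put $\zeta=1/(1+z)$, and let $\varphi$ be the standard normal density. The left side is at most $C\zeta^2\varphi(z)$. The event $z+\zeta<Z<z+2\zeta$ has probability at least $e^{-4}\zeta\varphi(z)$, and on it $\zeta/3\le\chi\le\zeta<Z-z$. This proves the inequality. For $z<0$, the left side is at most $1$, and the right side is at least its value at $z=0$.
\end{proof}

\subsection{Many Gains within a Group}

\begin{prop}\label{prop:ladder}
Let $I$ be group $\gamma$, where $\gamma\ge d_0(1)/256$, and let $p_I$ be taken in the capped version. Then
\[
S_\gamma:=\sum_Wx_W\,p_I(x_W)\le CA,
\]
where $W$ ranges over the powers of $4$ in $[1,m]$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:sweep}, $a\,p_I(a)\le CA$ for every $a>0$. The numbers $x_W$ are consecutive powers of $2$, so
\[
\sum_Wx_W\,p_I^*(x_W)\le\sum_{k\ge-2}2^{(1-k)/2}\bigl(S_\gamma+|k|\,CA\bigr)\le10S_\gamma+CA .
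\]
The terms of $S_\gamma$ for which $(I,x_W)$ is not regular therefore sum to at most $S_\gamma/6+CA$. The boundedly many terms with $W\notin(\Lambda,m/\Lambda)$ sum to at most $CA$. There are boundedly many residue classes. By Lemma~\ref{lem:score}, it suffices to show that each remaining $W$ has a ladder task with $\val\ge c\,x\,p_I(x)$, where $x=x_W$.

The scale $W$ fits $(I,x)$. Take the policy and event of Lemma~\ref{lem:slack}. If $T<w$, measure the incumbent until $T=w$, which respects the cap. This loses at most half of the probability. It leaves $F\ge3w$ and $F\ge7J$, so $J<u_0$.

By (N1), we may assume $F<KW$. Then $U\ge m-m/8-2KW\ge m/2$, and both $W$-windows are complete. Each has $b^2\le256\gamma w\le x^2/16$. Apart from two events of type (N2), both are low.

For $j\ge0$, the windows of scale $\Lambda^{j+1}W$ have a length $l_j$ with $l_j\gamma\ge\varepsilon\Lambda^{j+1}x^2/2\ge2^jKx^2$. Apart from two events of type (N3), all completed ones are high. So the task pays with probability at least $p_I(x)/2000$, and Lemma~\ref{lem:plan} applies.
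\end{proof}

\subsection{Proof of the Bound}

Take any policy, and let its winner $i$ be the challenger with the largest gap. Its VOI is $\E g^+$. Since $g=(X_i-\mu_0)+Z$,
\[
g^+\le(X_i-\mu_0)^++Y,\qquad Y=\min(g^+,Z^+).
\]
A policy that simulates the incumbent collects the first term. Its expectation is thus at most $CA$, by option~1. It remains to bound $\E Y$. Note that $Y=0$ when $T=0$.

Let $\mathcal E$ be a condition on $T$ and the identity of the winner, and let $p_{\mathcal E}(x)$ be the supremum of $\Pb(g\ge x,\ \mathcal E)$ over policies. Put $\xi=\sqrt{s(m)}$. Apply the proof of Lemma~\ref{lem:modify}(b) to the window of all the incumbent's steps. That modification changes neither $T$ nor the winner, so for $x\ge2\xi$ it gives
\[
\Pb(Y\ge x,\ \mathcal E)\le e^{1/2-x/\xi}\,p_{\mathcal E}(\xi).
\]
Since $p_{\mathcal E}$ is nonincreasing,
\begin{equation}\label{eq:tail}
\E[Y;\ \mathcal E]\le C\int_0^\xi p_{\mathcal E}(x)\,dx .
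\end{equation}
We distinguish four cases.

\paragraph{Case 1: $T\ge t_1$.} By \eqref{eq:early}, $\xi\le4\sqrt{s(t_1)}$. Proposition~\ref{prop:first} and \eqref{eq:tail} bound the contribution by $CA$. This completes the proof for $m<16$, so assume $m\ge16$ and $1\le T<t_1\le m/8$ from now on.

\paragraph{Case 2: the winner has $d_i(m)\le d_0(1)/64$.} We show that $p_{\mathcal E}\le Cp^{(t_1)}$, which reduces this case to the previous one. As in \eqref{eq:thin}, a constant factor in probability ensures $J\le m/16$.

If $U<u_0$, there is room to measure the incumbent until $T=t_1$. The gap does not decrease with conditional probability at least $1/2$.

If $U\ge u_0$, the winner is the first challenger to receive $u_0$ measurements. At that moment there is again room to reach $T=t_1$. By \eqref{eq:late} and \eqref{eq:early}, each of the first $t_1$ steps of the incumbent has at least the variance of any remaining step of the winner. Consider the continuation that brings $T$ to $t_1$ and gives the rest of the budget to the winner. It adds the most variance to this gap among all continuations with $T\le t_1$. By \eqref{eq:reflect}, switching to it loses at most half of the probability of reaching $x$.

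\medskip
Every remaining winner belongs to a group $I$ with $\gamma\ge d_0(1)/256$. Put $\kappa=\gamma/d_0(1)$, and let $\mathcal E$ say that $1\le T<t_1$ and that the winner is in $I$. Simulating the other challengers, and stopping before $T$ exceeds $m/8$, shows that $p_{\mathcal E}\le p_I$ in the capped version.

\paragraph{Case 3: $\kappa<32$.} There are at most seven such groups. In \eqref{eq:tail}, the range $x\le\sqrt\gamma\le\sqrt{32s(1)}$ contributes at most $CA$, by Proposition~\ref{prop:first} with $t=1$. Since $\xi^2\le m\,d_0(1)\le256\gamma m$, the remaining range contributes at most $CS_\gamma\le CA$.

\paragraph{Case 4: $\kappa\ge32$.} Here a measurement of the winner is worth much more than one of the incumbent. Fix a power $W$ of $4$ in $[1,m]$, and put $\beta^2=4Wd_0(1)$. Let $E_W$ be the event that $\mathcal E$ holds, $g\ge0$ and $W\le T<4W$. On this event $s(T)\le\beta^2$.

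Simulate the challengers outside $I$. Simulate the incumbent too, but with a drift: draw $\theta\sim N(0,\beta^{-2})$, and give step $t$ the mean $\theta d_0(t)$. On $E_W$, the simulated run has density
\[
\Bigl(1+\frac{s(T)}{\beta^2}\Bigr)^{-1/2}\exp\Bigl(\frac{Z^2}{2(s(T)+\beta^2)}\Bigr)\ge2^{-1/2}e^{Z^2/4\beta^2}
\]
with respect to the original law.

On $E_W$, give $W$ of the saved measurements to the winner. The real gap is $g-Z$ plus a centered normal variable of variance at least $x_W^2=\kappa\beta^2/4\ge8\beta^2$. It reaches $x_W$ with conditional probability at least $\bar\Phi(1+Z^+/x_W)\ge c\,e^{-Z^2/8\beta^2}$. Therefore
\[
p_I(x_W)\ge c\,\E\bigl[e^{Z^2/8\beta^2};\ E_W\bigr]\ge c\,\E[Z^+;\ E_W]/\beta .
\]
Since $\beta=2\kappa^{-1/2}x_W$, summing over $W$ gives
\[
\E[Y;\ \mathcal E]\le C\kappa^{-1/2}S_\gamma\le C\kappa^{-1/2}A .
\]
The values of $\kappa$ grow geometrically, so the sum over groups is at most $CA$.

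\medskip
The four cases give $\E Y\le CA$, and hence $V_o\le CA$. \qed

\subsection{Discretization and Running Time}\label{sec:time}

We now make the tasks finite, which completes the proof of Theorem~\ref{thm:main}. Write $\poly$ for a polynomial in $n$, $m$ and $M$. Every step has standard deviation between $1/\poly$ and $\poly$. A single measurement shows that $V_o\ge e^{-\poly}$.

\emph{Large steps.} Let all tasks stop paying once a step seen by the probe exceeds a bound $B$ in absolute value. Options 3 and 4 stop if one of their initial steps does so. Some step exceeds $B$ with probability at most $\poly\cdot e^{-B^2/\poly}$. Taking $B$ and $\log(1/\eta)$ to be large polynomials makes all resulting additive losses an arbitrarily small fraction of $V_o$.

\emph{The range of $x$.} When a sweep starts, the gaps $-\Delta_i$ are now polynomially bounded. Let $S_i$ be the largest variance that the budget can add to gap $i$, and put
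\[
\psi(x)=\max_i\bar\Phi\bigl((\Delta_i+x)/\sqrt{S_i}\bigr).
\]
By \eqref{eq:reflect}, $\psi\le Q\le2n\psi$. The logarithmic derivative of $\bar\Phi$ at $z$ has absolute value at most $|z|+1$. So $\psi(x_0)\ge\psi(0)/2\ge e^{-\poly}$ for some power $x_0\ge1/\poly$ of $2$. The maximizer of $xQ(x)$ therefore lies in $[x_0/4n,\poly]$, and only this range is searched.

\emph{Rounding.} Round the steps and initial gaps to multiples of $h\ge1/\poly$. Choose $h$ so that $2mh\le x/8$ for every gain $x$ in use, and so that $mh$ is at most the standard deviation of every step.

Classify windows by their rounded sums. A high window then has $D\ge Rb$ and a low window has $D\le3Rb$, which is all that the proofs use. In place of paying $x/2$ when the gap is at least $x/2$, pay $x/4$ when the rounded gap is at least $3x/8$. The old condition implies the new one, and the new one implies a true gap of at least $x/4$.

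A probe that sees only rounded steps can draw the true steps from their conditional law. So each plan constructed above yields a plan for the rounded task, with no greater load and at least half the value.

The state of an item consists of its count, its rounded sum, its rounded sum at step $u_0$, and a flag for a failed condition. There are polynomially many states and polynomially many tasks. Finally, replace the transition probabilities by rationals with relative error at most $1/(8m)$. This changes loads and values by a factor of at most $2$, which we absorb in the thinning and in the certified values.

\emph{Option 1.} Use the same rounded chains, and subtract $mh$ from the rounded $X_i-\mu_0$ before taking the positive part. Define $\psi$ and $x_0$ as above, with the incumbent unmeasured. By \eqref{eq:reflect}, rounding loses at most $4mnh\,\psi(0)$, whereas the optimum is at least $x_0\psi(0)/2$. Taking $h\le x_0/(16mn)$ preserves half of it. \qed

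\section{RELATED WORK}

The blinkered scheme, and the bound that we improve, are due to Tolpin and Shimony \cite{TS}. Their bound is not restricted to normal items, but it needs submodularity and grows with the number of items. Frazier and Powell \cite{FP} study the non-concavity of VOI and propose a related lookahead rule, extending the knowledge gradient \cite{FPD}. Hay et al.\ \cite{Hay} develop a blinkered policy for selecting computations. Shperberg and Shimony \cite{SS} identify cases in which batch VOI is submodular or supermodular. Wang and Powell \cite{WP} analyze the knowledge gradient under a submodularity assumption. We know of no earlier constant factor for the VOI, at the exact budget, that covers all independent normal beliefs.

In budgeted learning, Guha and Munagala \cite{GM} obtain a factor $1/3$ for the total expected utility, and Guha \cite{Guha} obtains $(1-e^{-2})/2$. Such bounds become vacuous for the VOI when a large constant is added to all means. Gupta et al.\ \cite{GKMR} and Ma \cite{Ma} allow rewards that are not martingales. This covers an incumbent that is never measured, and our first option is a direct use of Ma's theorem. In these models the reward belongs to a single item, whereas a gap depends on two.

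Several of our tools come from this literature. Relaxing a policy to separate rules for the items, combining measurements and selections into one load, and balancing a price against the total surplus all follow \cite{GM}. Thinning followed by Markov's inequality is standard in stochastic packing \cite{GKMR,Ma}. Prices computed backwards along a Markov chain are used in revenue management by Jiang \cite{Jiang}, building on \cite{MRST}. Lemma~\ref{lem:price} adds a replay at half price, so that a probe may be interrupted and resumed. The random drift in Case~4 is the method of mixtures \cite{Robbins}.

\section{CONCLUSION}

For independent normal items, lookahead along pairs suffices to collect a constant fraction of the optimal value of information, with no submodularity assumption and no extra measurements. The blinkered scheme has no such guarantee, even for three items.

The result is a worst-case guarantee. The constant given by the proof is very small, and we have not optimized it or evaluated the scheme experimentally. The running time is polynomial in the magnitudes of the parameters, not in their bit lengths. Whether a constant factor is possible for arbitrary independent items, or for nonlinear utility functions, is not settled here.

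\end{document}
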